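# Simplifying and Sharpening the Transfer Guarantee in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Wu, Zhang and Ré (2020), which bounds the error of a target regression task that shares a rank-one module with a large source task. We give a short proof from two least squares comparisons, one exponential moment, and the matrix Chernoff bound. When the tasks have a common Gaussian noise level, we obtain the theorem under its original sample size condition. The error term $6c$ improves to $2c$, and the dependence of the sample size on the margin $c$ improves from $c^{-4}$ to $c^{-2}$. When the target's noise is instead an arbitrary fixed vector, we show that the printed statement is false. The same proof then gives the theorem with one more term in the sample size, and this term is necessary.

## 1 Introduction

Multi-task learning lets a task with little data borrow a representation from a task with a lot of data. Wu, Zhang and Ré (2020), henceforth WZR, quantify this effect for two linear regression tasks. Their theorem says that if the task parameters are nearly parallel and the source is large enough, then joint training recovers the target's parameter up to a small margin plus the target's noise-to-signal ratio.

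The only proof that we know of is the original one. It eliminates the output modules, which leaves a sum of squared normalized correlations. It expands the source correlation and bounds the noise terms one at a time. This controls an angle between prediction vectors. A further inequality, on how a matrix distorts angles, converts it to an angle between parameters.

Our observation is that the problem is easier if the output modules are kept. One can always fit the source by least squares and switch the target off. Comparing the optimum with this choice locates the shared module by Pythagoras' theorem. A second least squares comparison gives the target's error. The reduced objective, its expansion, the angle distortion inequality and the upper bound on the source's empirical spectrum all become unnecessary.

**Scope of the result.** The shorter argument also shows which noise assumption the theorem needs. WZR's model gives each task Gaussian noise of variance $\sigma^2$, while their formal theorem takes probability over the source alone. We treat both readings with one proof.

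- If the target noise is Gaussian with variance at least that of the source, and the probability includes it, we prove the theorem in full and with better bounds.
- If the target noise is an arbitrary fixed vector, the printed statement has a counterexample. We prove it with the missing term added.

## 2 Two Components of the Transfer Guarantee

The guarantee rests on *least squares geometry* and on a bound for the *label noise*. We set up the model and then describe each component. Appendix A contains the complete proofs.

### 2.1 Modeling Setup

For $i=1,2$, task $i$ has covariates $X_i\in\mathbb R^{m_i\times d}$ and labels $y_i=X_i\theta_i+\varepsilon_i$, where $\theta_i\ne0$. A shared module $B\in\mathbb R^d$ and output modules $A_1,A_2\in\mathbb R$ are chosen to minimize
$$
\|X_1BA_1-y_1\|^2+\|X_2BA_2-y_2\|^2. \tag{1}
$$
We write $(B^\star,A_1^\star,A_2^\star)$ for any minimizer. Only the products $B^\star A_i^\star$ matter, so we take $\|B^\star\|=1$.

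*The source task.* The rows of $X_1$ are independent copies of a vector $x$ with $\|x\|^2\le L$ and $\mathbb E[xx^\top]=\Sigma_1\succ0$. The normalization is $\theta_1^\top\Sigma_1\theta_1=1$. The noise $\varepsilon_1\sim\mathcal N(0,\sigma_1^2I)$ is independent of $X_1$.

*The target task.* The matrix $X_2$ is fixed and has a finite condition number. That is, it has full column rank, as WZR's proof also requires. In particular, $m_2\ge d$.

**Notations.** Let $\lambda_{\min}(X)=\min_{\|z\|=1}\|Xz\|$ and $\kappa(X)=\|X\|/\lambda_{\min}(X)$, where $\|X\|$ is the spectral norm. For nonzero $u,v$, the symmetric quantity $\sin(u,v)$ is the distance from $v/\|v\|$ to the line spanned by $u$. Let $P$ be the orthogonal projection onto the column span of $X_1$.

**Problem statement.** Fix $\delta\in(0,1)$ and a margin $c>0$ with $\kappa(X_2)\sin(\theta_1,\theta_2)\le c\le1/3$. Put
$$
K=\kappa(\Sigma_1)\,\kappa^2(X_2)/c^2 .
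$$
The theorem of WZR (their Section 2.3, stated formally in their Appendix A.2.2) asserts that, for an absolute constant $C$ and with probability at least $1-\delta$, the condition
$$
m_1\ge C\max\left(\frac{L\|\Sigma_1\|\log(d/\delta)}{\lambda_{\min}^2(\Sigma_1)},\;\; K\|y_2\|^2,\;\; K^2\sigma_1^2\log\frac1\delta\right) \tag{2}
$$
implies
$$
\frac{\|B^\star A_2^\star-\theta_2\|}{\|\theta_2\|}\le 6c+\frac1{1-3c}\,\frac{\|\varepsilon_2\|}{\|X_2\theta_2\|}. \tag{3}
$$

### 2.2 Least Squares Geometry

How far can the target pull the shared module away from the source?

**Example.** Suppose the source has no noise. The choice $(B,A_1,A_2)=(\theta_1,1,0)$ has loss $\|y_2\|^2$, so
$$
\|X_1(B^\star A_1^\star-\theta_1)\|\le\|y_2\|.
$$
Since $\lambda_{\min}(X_1)$ grows like $\sqrt{m_1}$, the line spanned by $B^\star$ passes close to $\theta_1$, and hence close to $\theta_2$. The target then performs least squares on that line.

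**Theory.** With noise, we replace $\theta_1$ in this comparison by the source's least squares solution. This adds the single term $\|P\varepsilon_1\|$ to the right-hand side and leads to our main result.

**Theorem 1 (informal).** *If the target has independent Gaussian noise with variance at least $\sigma_1^2$, then with probability at least $1-\delta$, condition (2) implies (3). For an arbitrary fixed $\varepsilon_2$, the same holds once $K\sigma_1^2d$ is included in the maximum in (2). In both cases, $K^2$ can be replaced by $K$, and both $6c$ and $3c$ by $2c$.*

Appendix A.1 gives the explicit constants and the proof.

### 2.3 Label Noise

The quantity $\|P\varepsilon_1\|^2$ is about $\sigma_1^2d$, yet (2) has no such term. In the original proof, the bound on the angle of $B^\star$ treats $\langle X_1B^\star/\|X_1B^\star\|,\varepsilon_1\rangle$ as a single Gaussian variable. This step is not valid, because $B^\star$ depends on $\varepsilon_1$.

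Why is (2) still enough under a common noise level? The target has at least $d$ noisy labels, so $\|y_2\|^2$ is typically at least of order $\sigma_1^2d$. The second term of (2) therefore pays for the source noise. A noiseless target does not provide this, as the next result shows.

**Proposition 2.** *Let the rows of $X_1$ be uniform on $\{\pm1\}^d$. Let $\sigma_1=1$, $\theta_1=\theta_2=e_1$, $X_2=I_d$ and $\varepsilon_2=0$. If $d\to\infty$ and $m_1\ge16d\log d$, then with probability tending to one, every minimizer of (1) satisfies*
$$
\|B^\star A_2^\star-\theta_2\|\ge\tfrac12\sqrt{d/m_1}.
$$

The proof is in Appendix A.2.

**Consequence for fixed targets.** In this example, take $\delta=1/2$ and $c=d^{-1/4}$. The three terms in (2) are $d\log(2d)$, $\sqrt d$ and $d\log2$. Whatever the constant $C$, the choice $m_1=\lceil\max(16,2C)\,d\log d\rceil$ satisfies (2). The error is then at least of order $1/\sqrt{\log d}$, whereas (3) promises $6d^{-1/4}$. So the printed statement does not hold for every fixed target.

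More generally, within the range of Proposition 2, an error of at most $6c$ requires $m_1\ge d/(144c^2)=K\sigma_1^2d/144$. This matches our added term up to a constant.

## 3 Related Work

**Theory of shared modules.** The closest work is WZR. We keep their plan of first locating $B^\star$ and then fitting $A_2^\star$. We also keep their idea that the target's influence on the objective is at most $\|y_2\|^2$, and we adapt their lower bound on $\|X_2B^\star\|$. What we add is the direct argument in parameter space, the comparison of the source noise with $\|y_2\|^2$, and the counterexample.

Later work addresses different statements. Yang et al. (2025) derive precise asymptotics for two tasks that share one parameter vector, and for low-rank sharing with common covariates. Liu et al. (2026) bound the expected error of linear networks, again with common covariates.

**Representation learning.** Du et al. (2021) and Tripuraneni et al. (2021) learn a representation from source tasks alone and then fit a target that shares it exactly. Their rates contain the dependence on dimension seen in Proposition 2.

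**Least squares techniques.** Our tools are classical. Comparing a minimizer with a feasible point is the usual basic inequality, which Du et al. (2021) use for multi-task learning. Treating the sample covariance and the projected noise separately is standard in random design regression; see Hsu et al. (2014). Our comparison on the target is the argument of Céa's lemma from numerical analysis (Céa, 1964).

## 4 Conclusions and Future Work

Two least squares comparisons give the transfer guarantee for a rank-one shared module. They also identify the noise assumption under which its original sample size suffices.

As Liu et al. (2026) point out, a bound of the form (3) does not by itself show an improvement over single-task learning. Could an equally short argument decide when joint training helps, for tasks with different covariates? It would also be useful to find a counterpart of the argument for ReLU models, where the source predictions no longer form a linear space.

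## References

J. Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14(2), 1964.

S. S. Du, W. Hu, S. M. Kakade, J. D. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021. arXiv:2002.09434.

D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14, 2014. arXiv:1106.2363.

M. Liu, C. Jung, R. Li, X. Feng, and H. Zhao. Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739, 2026.

N. Tripuraneni, C. Jin, and M. I. Jordan. Provable meta-learning of linear representations. *ICML*, 2021. arXiv:2002.11684.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012. arXiv:1004.4389.

S. Wu, H. R. Zhang, and C. Ré. Understanding and improving information transfer in multi-task learning. *ICLR*, 2020. arXiv:2005.00944.

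F. Yang, H. R. Zhang, S. Wu, C. Ré, and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *Journal of Machine Learning Research*, 26, 2025. arXiv:2010.11750.

## A Missing Details of Section 2

### A.1 Proof of Theorem 1

**Theorem 1 (formal).** *In the setting of Section 2.1, suppose that one of the following holds.*

- *(a) The noise $\varepsilon_2\sim\mathcal N(0,\sigma_2^2I)$ is independent of $(X_1,y_1)$, and $\sigma_2\ge\sigma_1$. Set $N=\|y_2\|^2$.*
- *(b) The noise $\varepsilon_2$ is any fixed vector. Set $N=\max(\|y_2\|^2,\sigma_1^2d)$.*

*With probability at least $1-\delta$, if*
$$
m_1\ge\max\left(\frac{16L\log(d/\delta)}{\lambda_{\min}(\Sigma_1)},\;\; K\Big(12N+32\sigma_1^2\log\frac1\delta\Big)\right), \tag{4}
$$
*then every minimizer of (1) satisfies*
$$
\frac{\|B^\star A_2^\star-\theta_2\|}{\|\theta_2\|}\le 2c+\frac1{1-2c}\,\frac{\|\varepsilon_2\|}{\|X_2\theta_2\|}. \tag{5}
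$$

The following remarks relate this statement to the original one.

- The bound (5) implies (3). In case (a), condition (2) with $C=44$ implies (4), because $K\ge1$ and $\|\Sigma_1\|\ge\lambda_{\min}(\Sigma_1)$.
- In case (b), the probability is over the source alone. Condition (2) with $C=44$ still implies (4) whenever $\sigma_1^2d\le\max(\|y_2\|^2,K\sigma_1^2\log(1/\delta))$. If $\delta\le1/2$, then $C=44d$ works for every fixed target.

The proof first shows that the line spanned by $B^\star$ is close to $\theta_2$, and then analyzes least squares on that line. Its one outside ingredient is the matrix Chernoff bound, which replaces WZR's use of matrix Bernstein.

**Fact 3** (Tropp, 2012, Theorem 1.1). *Each of the events*
$$
\lambda_{\min}^2(X_1)\le m_1\lambda_{\min}(\Sigma_1)/2\qquad\text{and}\qquad\|X_1\|^2\ge2m_1\|\Sigma_1\|
$$
*has probability at most $d\exp\big(-m_1\lambda_{\min}(\Sigma_1)/(8L)\big)$.*

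This is the cited theorem for the summands $xx^\top$, with relative deviations $1/2$ and $1$. The resulting bases $\sqrt{2/e}$ and $e/4$ are both below $e^{-1/8}$. Theorem 1 needs only the first event.

**Lemma 4.** *In the setting of Theorem 1, with probability at least $1-\delta$, condition (4) implies that $\sin(B^\star,\theta_2)\le2c/\kappa(X_2)$ for every minimizer.*

*Proof.* If $d=1$, the sine is zero. So assume that $d\ge2$ and that $m_1$ is at least the first, deterministic, term of (4).

*The comparison.* Let $u=B^\star A_1^\star$. Fitting the source by least squares and setting $A_2=0$ has loss $\|Py_1-y_1\|^2+\|y_2\|^2$. The optimal loss is at least
$$
\|X_1u-y_1\|^2=\|Py_1-y_1\|^2+\|X_1u-Py_1\|^2 .
$$
Since $Py_1=X_1\theta_1+P\varepsilon_1$, it follows that
$$
\|X_1(u-\theta_1)-P\varepsilon_1\|\le\|y_2\|. \tag{6}
$$

*The good event.* We claim that with probability at least $1-\delta$,
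$$
\lambda_{\min}^2(X_1)\ge\frac{m_1\lambda_{\min}(\Sigma_1)}2
\qquad\text{and}\qquad
\|P\varepsilon_1\|^2\le2N+8\sigma_1^2\log\frac1\delta. \tag{7}
$$
By Fact 3, the first inequality fails with probability at most $\delta^2/d\le\delta/2$. Condition on an $X_1$ that satisfies it, so that $P$ has rank $d$. The second inequality is trivial if $\sigma_1=0$, so let $\sigma_1>0$.

A standard normal $g$ satisfies $\mathbb E\,e^{g^2/4}=\sqrt2$ and $\mathbb E\,e^{-(a+g)^2/2}=e^{-a^2/4}/\sqrt2$ for every real $a$. Hence
$$
\mathbb E\,e^{\|P\varepsilon_1\|^2/(4\sigma_1^2)}=2^{d/2}
\qquad\text{and}\qquad
\mathbb E\,e^{-N/(2\sigma_1^2)}\le2^{-d/2}.
$$
Indeed, the second expectation is at most $\mathbb E\,e^{-\|y_2\|^2/(2\sigma_2^2)}\le2^{-m_2/2}$ in case (a), and at most $e^{-d/2}$ in case (b).

The two exponentials are independent, so their product has mean at most $1$. By Markov's inequality, the product is at most $\delta^{-2}$ with probability at least $1-\delta^2$. Taking logarithms gives the second inequality in (7). The claim follows since $(1-\delta/2)(1-\delta^2)\ge1-\delta$.

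*The angle.* By (6), (7) and (4),
$$
\|X_1(u-\theta_1)\|^2\le2\|y_2\|^2+2\|P\varepsilon_1\|^2\le6N+16\sigma_1^2\log\frac1\delta\le\frac{m_1}{2K}.
$$
The vector $u$ is a multiple of $B^\star$, and the normalization gives $\|\theta_1\|^2\ge1/\|\Sigma_1\|$. Therefore
$$
\sin^2(B^\star,\theta_1)\le\frac{\|u-\theta_1\|^2}{\|\theta_1\|^2}
\le\frac{\|\Sigma_1\|}{\lambda_{\min}^2(X_1)}\cdot\frac{m_1}{2K}
\le\frac{\kappa(\Sigma_1)}K=\frac{c^2}{\kappa^2(X_2)}.
$$
The triangle inequality $\sin(B^\star,\theta_2)\le\sin(B^\star,\theta_1)+\sin(\theta_1,\theta_2)$ finishes the proof. $\square$

*Proof of Theorem 1.* Let $p$ be the orthogonal projection of $\theta_2$ onto the line spanned by $B^\star$. Lemma 4 gives $\|p-\theta_2\|\le2c\|\theta_2\|/\kappa(X_2)$, so
$$
\|X_2(p-\theta_2)\|\le2c\,\lambda_{\min}(X_2)\|\theta_2\|\le2c\,\|X_2\theta_2\|. \tag{8}
$$
Optimality in $A_2$ splits the estimate into a noiseless fit and a noise term:
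$$
B^\star A_2^\star=v+\frac{\langle X_2B^\star,\varepsilon_2\rangle}{\|X_2B^\star\|^2}\,B^\star,
$$
where $v$ is the point of the line that minimizes $\|X_2(v-\theta_2)\|$.

Since $p$ is also on the line,
$$
\|v-\theta_2\|\le\frac{\|X_2(v-\theta_2)\|}{\lambda_{\min}(X_2)}\le\frac{\|X_2(p-\theta_2)\|}{\lambda_{\min}(X_2)}\le2c\|\theta_2\|.
$$
The noise term has norm at most $\|\varepsilon_2\|/\|X_2B^\star\|$. By $\|p\|\le\|\theta_2\|$ and (8),
$$
\|\theta_2\|\,\|X_2B^\star\|\ge\|X_2p\|\ge(1-2c)\|X_2\theta_2\|.
$$
Adding the two contributions and dividing by $\|\theta_2\|$ gives (5). $\square$

### A.2 Proof of Proposition 2

This argument is not needed for Theorem 1.

*Proof.* Here $\Sigma_1=I$, $L=d$ and $\|y_2\|=1$. By Fact 3, with probability at least $1-2/d$, all singular values of $X_1$ lie between $\sqrt{m_1/2}$ and $\sqrt{2m_1}$. Condition on such an $X_1$. A minimizer exists, because (1) is coercive in $(BA_1,BA_2)$, which ranges over the closed set of collinear pairs.

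Let $Q$ be the orthogonal projection onto the part of the column span of $X_1$ that is orthogonal to $X_1e_1$. The variables $\|P\varepsilon_1\|^2$ and $\|Q\varepsilon_1\|^2$ are chi-squared with $d$ and $d-1$ degrees of freedom. By Chebyshev's inequality, both are $(1+o(1))d$ with probability tending to one.

Write $u=B^\star A_1^\star=ae_1+w$ with $w\perp e_1$. The deterministic inequality (6) gives
$$
\|u-e_1\|\le\frac{1+\|P\varepsilon_1\|}{\sqrt{m_1/2}}=o(1).
$$
Applying $Q$ to the vector in (6) gives $\|QX_1w-Q\varepsilon_1\|\le1$, and so
$$
\sqrt{2m_1}\,\|w\|\ge\|Q\varepsilon_1\|-1=(1-o(1))\sqrt d .
$$
Finally, $X_2=I$ and $y_2=e_1$, so $B^\star A_2^\star$ is the orthogonal projection of $e_1$ onto the line spanned by $u$. Its error is
$$
\sin(u,e_1)=\frac{\|w\|}{\|u\|}\ge(1-o(1))\sqrt{\frac d{2m_1}},
$$
which exceeds $\frac12\sqrt{d/m_1}$ for large $d$. $\square$
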